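\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\id}{\mathfrak{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\WF}{\mathbf{W}\odot\mathbf{F}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\real}{\mathbb{R}}

\title{Opinion dynamics and balance under nonlinear out-group discrimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study DeGroot-like opinion dynamics in which agents follow their in-group and move toward the `opposite' of the opinions of their out-group, where opposites are given by a deviation function $\D$ on an interval. For $\D(x)=-x$, Eger (2016) showed that a connected, aperiodic, undirected society polarizes, diverges, or reaches a neutral consensus according as its network is balanced, antibalanced, or neither. We determine all continuous $\D$ for which this classification holds. They are the functions that exchange some two opinions and are \emph{non-escalating}: no two opinions lie strictly between their opposites. No symmetry, monotonicity, or Lipschitz condition is needed, and the classification then holds on all strongly connected aperiodic directed networks. If $\D$ escalates, each of the three parts fails on an undirected network with at most $20$ agents. We also describe the bounded trajectories for finite non-escalating sets of continuous deviation functions on time-varying networks, provided that nonzero weights are bounded below and a connectivity condition holds.
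\end{abstract}

\section{Introduction}

People who regard each other as opponents do not simply ignore each other. They often listen closely, and then take the other side. Such behavior can keep a well-connected society divided, whereas the averaging model of DeGroot (1974) predicts agreement whenever the network is strongly connected and aperiodic. Eger (2016) models this behavior by letting agents pass the opinions of their out-group through a \emph{deviation function} $\D$ before they average. His main theorem (Theorem 4.1 there) concerns \emph{soft opposition}, $\D(x)=-x$, on connected, aperiodic, undirected networks without self-loops. It says that the pattern of friendship and enmity alone decides between polarization, divergence, and neutral consensus, whatever the weights are.

Soft opposition is by now well understood. It is the discrete-time form of the model of Altafini (2013). The three cases appear for directed networks in the signed voter model of Li et al.\ (2013), and Tian and Lambiotte (2024) characterize them spectrally for general weights. Xia, Cao, and Johansson (2016) treat networks that are not strongly connected. Time-varying networks are covered by Hendrickx (2014), Meng et al.\ (2016), Liu et al.\ (2017), and Proskurnikov, Calafiore, and Cao (2020). In all of this work, opposition is a change of sign. This is a strong assumption about behavior: left and right must provoke mirror-image reactions, in exact proportion to their distance from the center.

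A second strand of literature allows nonlinear signals, mostly in continuous time. Fontan and Altafini (2022) and Bizyaeva, Franci, and Leonard (2023) study how disagreement bifurcates from the neutral state under saturating interactions. Fontan et al.\ (2020) prove consensus when agents clip what they transmit. Couthures et al.\ (2025) prove consensus on undirected networks for a common non-decreasing signal function that `underestimates' opinions, and Wang and Su (2023) study consensus under link-dependent distortions, using sector bounds. To our knowledge, it has not been determined for which deviation functions the three-way classification is true.

In this work, we answer that question for continuous deviation functions on an arbitrary interval. Call $\D$ \emph{escalating} if there are opinions $u,v$ with
\[
\D(v)<\min\{u,v\}\le\max\{u,v\}<\D(u).
\]
We show that Eger's classification holds on all networks of his class if and only if $\D$ does not escalate and exchanges some two opinions. In that case it also holds on all strongly connected aperiodic directed networks. The condition admits every continuous decreasing involution, such as the inversion of odds, and many functions that are neither monotone nor Lipschitz. On the other side, a single escalating pair suffices to produce permanent oscillations in small undirected networks of each of the three types.

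Spectral methods are not available in this setting, and the absolute value of an opinion is no longer a useful measure of its extremity. We instead compare the limiting range of a trajectory with its image under $\D$. This device comes from the theory of delay equations (Ivanov and Sharkovsky, 1992). We combine it with the usual argument of consensus theory in which a bound spreads from agent to agent (Moreau, 2005; Proskurnikov, Calafiore, and Cao, 2020). What is new is the observation that non-escalation leaves only one way for the image to cover the range, together with the construction showing that the condition is necessary.

The paper is organized as follows. Section \ref{sec:model} recalls the model. Section \ref{sec:main} contains the main result, Theorem \ref{th:main}. Section \ref{sec:general} turns to heterogeneous agents and to time-varying, periodic, and disconnected networks. Section \ref{sec:conclusion} concludes. The proofs of the theorems are in the appendix.

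\section{Model}\label{sec:model}

We use the continuous model of Eger (2016). The \emph{opinion spectrum} $S\subseteq\real$ is a nondegenerate interval, not necessarily closed or bounded. We write $\id$ for the identity on $S$, and call any other function $\D:S\to S$ a \emph{deviation function}. A \emph{network} $\WF$ on the agents $[n]=\{1,\dots,n\}$ consists of a row-stochastic matrix $\W$ and functions $F_{ij}:S\to S$. Opinions evolve by
\begin{equation}\label{eq:update}
b_i(t+1)=\sum_{j=1}^n W_{ij}F_{ij}(b_j(t)),\qquad \bb(0)\in S^n .
\end{equation}
If $W_{ij}>0$, then $(i,j)$ is a \emph{link}, and we say that $i$ \emph{listens to} $j$ and receives the \emph{signal} $F_{ij}(b_j(t))$. The link is \emph{positive} if $F_{ij}=\id$ and \emph{negative} otherwise. In a \emph{$\D$-network}, all negative links carry the same function $\D$. A network is \emph{primitive} if its graph is strongly connected and aperiodic. It is \emph{simple} if $W_{ii}=0$, $W_{ij}=W_{ji}$, and $F_{ij}=F_{ji}$ for all $i,j$.

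An opinion $c$ is \emph{neutral} if $\D(c)=c$. Opinions $\alpha<\beta$ are \emph{opposing viewpoints} if $\D(\alpha)=\beta$ and $\D(\beta)=\alpha$. A \emph{polarization} is an opinion vector with at most two distinct entries, and a \emph{neutral consensus} is a vector $(c,\dots,c)$ with $c$ neutral. A network \emph{induces} one of these if every trajectory converges to such a vector. It is \emph{divergent} if some trajectory has no limit in $S^n$. A trajectory is \emph{bounded} if all its opinions stay in a compact subset of $S$.

\begin{definition}
A network is \emph{opposition bipartite} (balanced) if the agents can be split into two camps, one of which may be empty, so that links within camps are positive and links between camps are negative. It is \emph{reverse opposition bipartite} (antibalanced) if there is a split with negative links within camps and positive links between them. It is \emph{strictly unbalanced} if it is neither.
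\end{definition}

\begin{example}\label{ex:odds}
Let opinions be the odds in favor of an event, so $S=(0,\infty)$. Believing the opposite means $\D(x)=1/x$. Even odds are neutral, and $x,1/x$ are opposing viewpoints for $0<x<1$. This function is not Lipschitz. Taking logarithms does not linearize \eqref{eq:update}, because the averages are arithmetic.
\end{example}

\begin{example}\label{ex:kink}
Let $S=\real$ and $k_1,k_2>0$, and put $\D(x)=-k_1x$ for $x\ge0$ and $\D(x)=-k_2x$ for $x\le0$. Agents then react with different strength to right-wing and to left-wing opponents.
\end{example}

\section{Continuous nonlinear deviation functions}\label{sec:main}

\subsection{Escalation}

\begin{definition}\label{def:esc}
A set $\cD$ of deviation functions is \emph{escalating} if there are $\D,\D'\in\cD$ and $u,v\in S$ with
\begin{equation}\label{eq:esc}
\D(u)>\max\{u,v\}\qquad\text{and}\qquad \D'(v)<\min\{u,v\}.
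\end{equation}
Otherwise it is \emph{non-escalating}. It is \emph{two-sided} if $\D(x)>x$ and $\D'(y)<y$ for some $\D,\D'\in\cD$ and $x,y\in S$. We apply these terms to a single function $\D$ by taking $\cD=\{\D\}$.
\end{definition}

A non-escalating function may overshoot a range of opinions by any amount, as long as it does not overshoot it at both ends. A function with opposing viewpoints is always two-sided.

\begin{remark}\label{rem:classes}
Every \emph{nonexpansive} function, that is, one with $|\D(x)-\D(y)|\le|x-y|$, is non-escalating. So is every function with $|\D(x)-c|\le|x-c|$ for some fixed $c$. A continuous non-increasing $\D$ has a unique neutral opinion $c$, and it is non-escalating if and only if
\begin{equation}\label{eq:monotone}
\D(\D(x))\le x\qquad\text{for all }x\ge c .
\end{equation}
Indeed, \eqref{eq:esc} forces $u<c<v$, and then $\D(\D(v))\ge\D(u)>v$. Conversely, if $\D(\D(v))>v>c$, then \eqref{eq:esc} holds for any $u$ slightly larger than $\D(v)$.
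\end{remark}

\subsection{When balance decides the outcome}

Consider the following statements about a $\D$-network $\WF$.
\begin{itemize}
\item[(i)] $\WF$ induces a polarization that is not always a neutral consensus if and only if it is opposition bipartite.
\item[(ii)] $\WF$ is divergent if and only if it is reverse opposition bipartite.
\item[(iii)] $\WF$ induces a neutral consensus if and only if it is strictly unbalanced.
\end{itemize}
Eger's theorem states that (i)--(iii) hold for all simple primitive $\D$-networks when $\D(x)=-x$ and $S$ is $\real$ or a compact interval symmetric about $0$. Our main theorem gives the exact range of these statements among continuous functions.

\begin{theorem}\label{th:main}
Let $\D$ be a continuous deviation function on an interval $S$. The following are equivalent.
\begin{itemize}
\item[(a)] $\D$ is non-escalating and has a pair of opposing viewpoints.
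\item[(b)] Statements (i)--(iii) hold for every primitive $\D$-network.
\item[(c)] Statements (i)--(iii) hold for every simple primitive $\D$-network with at most $20$ agents.
\end{itemize}
If $S$ is compact or $\D$ is two-sided, then (a) follows as soon as any one of (i), (ii), (iii) holds for all the networks in (c).
\end{theorem}

The theorem rests on two results that describe the dynamics on either side of the condition.

\begin{theorem}\label{th:limits}
Let $\D$ be continuous and non-escalating, and let $S$ be compact or $\D$ be two-sided. In a primitive $\D$-network with at least one negative link, every trajectory does one of the following.
\begin{itemize}
\item[(1)] It converges to a neutral consensus.
\item[(2)] It converges to a vector in which two camps hold opposing viewpoints, and the network is opposition bipartite with these camps.
\item[(3)] It approaches an orbit of period $2$ in which two camps exchange opposing viewpoints in every period, and the network is reverse opposition bipartite with these camps.
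\end{itemize}
\end{theorem}

In (3), one camp may be empty, and then the whole society alternates between the two viewpoints.

\begin{theorem}\label{th:escalation}
Let $\D$ be an escalating deviation function, not necessarily continuous. For each $p\ge1$ and each of the three types of network, there is a primitive $\D$-network of that type with at most $5\cdot2^p$ agents that has an orbit of least period $p$ on which the agents never agree. For $p=1$ and $p=2$, the network can be taken to be simple.
\end{theorem}

On a compact spectrum, continuous deviation functions thus fall into three classes. If $\D$ is non-escalating and has no opposing viewpoints, every primitive $\D$-network with a negative link induces a neutral consensus. If it is non-escalating and has opposing viewpoints, the type of the network decides the outcome. If it escalates, none of the three types guarantees convergence.

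\begin{example}
By \eqref{eq:monotone}, every continuous decreasing involution satisfies (a). This covers Example \ref{ex:odds}. In Example \ref{ex:kink}, the three classes correspond to $k_1k_2<1$, $k_1k_2=1$, and $k_1k_2>1$. On $S=[-1,1]$, the function $-x^3$ satisfies (a). So does $-x\cos(2\pi x)$, which is not monotone and has the three neutral opinions $0,\pm\frac12$. The functions $\pm\operatorname{sgn}(x)\sqrt{|x|}$ escalate.
\end{example}

\begin{remark}
For non-increasing $\D$ on a compact spectrum, the failure caused by escalation is robust. Let $u<v$ satisfy \eqref{eq:esc}, and choose $w<1$ with $w\D(u)+(1-w)\min S\ge v$ and $w\D(v)+(1-w)\max S\le u$. Suppose two agents place weight at least $w$ on negative links to each other. If both hold opinions $\le u$, then both hold opinions $\ge v$ in the next period, and vice versa. Hence a nonempty open set of initial opinions leads to divergence, whatever the rest of the network looks like.
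\end{remark}

\section{More general societies}\label{sec:general}

\subsection{Heterogeneous agents and changing networks}

We now let $\W(t)$ and $\mathbf F(t)$ in \eqref{eq:update} depend on time, with $F_{ij}(t)\in\cD\cup\{\id\}$ for a finite set $\cD$. We call such a sequence of networks \emph{admissible} if all nonzero weights are at least some $\delta>0$ and one of the following holds.
\begin{itemize}
\item[(P)] For some $m$, all entries of $\W(t+m-1)\cdots\W(t)$ are positive for every $t$.
\item[(R)] All self-weights $W_{ii}(t)$ are positive, and the links that occur infinitely often form a strongly connected graph. Moreover, there are integers $M\ge1$ and $L\ge0$ with the following property. Whenever a group listens to some outsider in at least $M$ periods of an interval $[t_0,t_1]$, some outsider listens to the group during $[t_0,t_1+L]$.
\end{itemize}
A fixed primitive network satisfies (P). Condition (R) follows the reciprocity assumption of Proskurnikov, Calafiore, and Cao (2020). Given positive self-weights, it covers sequences whose union over every window of a fixed length is strongly connected. It also covers mutual links that connect society infinitely often, with arbitrarily long gaps.

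\begin{definition}
A trajectory \emph{settles} on $\alpha\le\beta$ in $S$ if there are vectors $\mathbf p(t)$ with entries in $\{\alpha,\beta\}$ such that $\bb(t)-\mathbf p(t)\to\mathbf 0$ and, for all large $t$,
\begin{equation}\label{eq:settle}
p_i(t+1)=F_{ij}(t)\bigl(p_j(t)\bigr)\qquad\text{whenever }W_{ij}(t)>0 .
\end{equation}
\end{definition}

In words, at most two opinions survive, and in the limit no agent receives conflicting signals.

\begin{theorem}\label{th:varying}
A finite set $\cD$ of continuous deviation functions is non-escalating if and only if every bounded trajectory of every admissible sequence of networks over $\cD$ settles. If $\cD$ is non-escalating, and $S$ is compact or $\cD$ is two-sided, then all trajectories are bounded.
\end{theorem}

For $\D(x)=-x$, the next corollary is the known convergence to consensus in absolute value; see Meng et al.\ (2016) and Proskurnikov, Calafiore, and Cao (2020).

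\begin{corollary}\label{cor:varying}
Let $\D$ be continuous and non-escalating. Consider an admissible sequence of $\D$-networks in which $W_{ii}(t)>0$ and $F_{ii}(t)=\id$ for all $i,t$. Then every bounded trajectory converges, and one of two cases occurs. Either the limit is a consensus, which is neutral if negative links occur infinitely often. Or the limit consists of two camps with opposing viewpoints, and from some time on all the networks are opposition bipartite with these camps.
\end{corollary}

\subsection{Periodic and disconnected networks}

Eger (2016) leaves these two kinds of network to future work. The \emph{sign} of a walk is $+1$ if it uses an even number of negative links, and $-1$ otherwise. For $\eta\in\{\pm1\}$, we call a strongly connected network of period $d$ \emph{$\eta$-balanced} if every closed walk of length $\ell$ has sign $\eta^{\ell/d}$.

\begin{theorem}\label{th:periodic}
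Let $\D$ be continuous and non-escalating, and let $S$ be compact or $\D$ be two-sided. Consider a strongly connected $\D$-network of period $d\ge2$ with at least one negative link. Every trajectory approaches a periodic orbit whose period divides $2d$. The network is divergent if $\D$ has two distinct neutral opinions, or if $\D$ has opposing viewpoints and the network is $\eta$-balanced for some $\eta$. In all other cases it induces a neutral consensus.
\end{theorem}

Without strong connectivity, non-escalation is not enough. Call a strongly connected component \emph{closed} if its members listen to nobody outside it. Under soft opposition, convergence on the closed components implies convergence everywhere. On the real line, this extends precisely to nonexpansive functions.

\begin{proposition}\label{prop:disconnected}
Let $S=\real$. A deviation function $\D$ is nonexpansive if and only if, in every $\D$-network, every trajectory that converges on all closed components converges.
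\end{proposition}

\subsection{Societies without a common neutral opinion}

The members of a finite, two-sided, non-escalating set of continuous functions share a neutral opinion (Lemma \ref{lem:pivot}). Societies that disagree about what is neutral therefore need a different hypothesis. For nonexpansive functions, a three-way classification survives, although the equilibria may now contain many different opinions.

\begin{theorem}\label{th:nonexp}
Let $S$ be compact, and let $\WF$ be primitive with all $F_{ij}$ nonexpansive. Exactly one of the following holds.
\begin{itemize}
\item[(1)] There is a unique equilibrium, and every trajectory converges to it.
\item[(2)] The equilibria form a nondegenerate segment parallel to a vector in $\{\pm1\}^n$, and every trajectory converges to one of them.
\item[(3)] The update reflects such a segment about its midpoint, and every trajectory approaches an orbit in this segment.
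\end{itemize}
If the functions on all negative links are non-increasing, then (2) requires an opposition bipartite network and (3) a reverse opposition bipartite one. In particular, (1) then holds for every strictly unbalanced network.
\end{theorem}

\section{Concluding remarks}\label{sec:conclusion}

The link between balance and polarization does not depend on opposition being linear or symmetric. For continuous deviation functions it depends on two things: some two opinions must be opposites of each other, and opposition must never widen a range of opinions at both ends. Under the second condition, a fixed, strongly connected, aperiodic society with one deviation function and bounded opinions can sustain disagreement only if its network is exactly balanced or exactly antibalanced. Within this model, lasting disagreement in a strictly unbalanced society of that kind is therefore evidence of escalation.

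Several questions remain. Our sufficiency proof uses continuity, and we do not characterize the discontinuous functions for which (i)--(iii) hold. We give no rates of convergence, and we do not treat weights that tend to zero. Finally, the proofs use the order of the real line, so opinions on several topics would need another idea.

\appendix
\section{Definitions, lemmas, and proofs}

\subsection{Graphs and matrices}\label{app:graphs}

We use the following standard facts (Seneta, 1981). The \emph{period} $d$ of a strongly connected network is the greatest common divisor of the lengths of its closed walks. The agents split into \emph{cyclic classes} $V_r$, with indices taken modulo $d$, such that members of $V_{r+1}$ listen only to members of $V_r$. There is an $m\ge1$ such that $(\W^m)_{ij}>0$ for all $r$, all $j\in V_r$, and all $i\in V_{r+m}$.

Write $\epsilon_{ij}=\pm1$ for the sign of a link. A network is opposition bipartite if and only if $\epsilon_{ij}=\sigma_i\sigma_j$ on all links for some $\sigma\in\{\pm1\}^n$. It is reverse opposition bipartite if and only if $\epsilon_{ij}=-\sigma_i\sigma_j$ on all links for some such $\sigma$. A closed walk of odd length has sign $+1$ in the first case and $-1$ in the second. Hence a primitive network is of exactly one of the three types.

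\begin{lemma}\label{lem:signs}
In a strongly connected network of period $d$, let signs $\sigma_i(t)$ be given for $t\ge T$ and $i\in V_t$. Suppose that $\sigma_i(t+1)=\epsilon_{ij}\sigma_j(t)$ on all links with $j\in V_t$. Then there is an $\eta\in\{\pm1\}$ with $\sigma_i(t+d)=\eta\sigma_i(t)$ throughout, and the network is $\eta$-balanced. If $d=1$, then $\epsilon_{ij}=\eta\,\sigma_i(T)\sigma_j(T)$ on all links.
\end{lemma}

\begin{proof}
The product $\rho_i(t)=\sigma_i(t+d)\sigma_i(t)$ satisfies $\rho_i(t+1)=\rho_j(t)$ on all links with $j\in V_t$. With $m$ as above, $\rho_i(T+m)=\rho_j(T)$ for all $i\in V_{T+m}$ and $j\in V_T$. So $\rho_j(T)$ equals a constant $\eta$, and by induction $\rho_i(t)=\eta$ for all $t\ge T$. A closed walk through $i$ of length $\ell$ and sign $\epsilon$ gives $\epsilon\sigma_i(t)=\sigma_i(t+\ell)=\eta^{\ell/d}\sigma_i(t)$. For $d=1$ we have $\eta\sigma_i(T)=\sigma_i(T+1)=\epsilon_{ij}\sigma_j(T)$.
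\end{proof}

\subsection{Non-escalating functions}

In this subsection and the next, $\cD$ is a finite non-escalating set of continuous deviation functions. Let $G$ and $g$ be the pointwise maximum and minimum of the functions in $\cD\cup\{\id\}$. Both are continuous, and $g(x)\le x\le G(x)$. Non-escalation says that, for all $u,v\in S$,
\begin{equation}\label{eq:N}
G(u)>\max\{u,v\}\quad\Longrightarrow\quad g(v)\ge\min\{u,v\}.
\end{equation}
This condition is preserved when the spectrum is reflected by $x\mapsto-x$, which exchanges the roles of $G$ and $g$. The words `by symmetry' refer to this reflection. A set is \emph{invariant} if every function in $\cD$ maps it into itself.

\begin{lemma}\label{lem:pivot}
There is a $c\in[-\infty,\infty]$ such that $G(x)=x$ for $x\ge c$ and $g(x)=x$ for $x\le c$. If $\cD$ is two-sided, then $c\in S$.
\end{lemma}

\begin{proof}
The sets $U=\{x: G(x)>x\}$ and $U'=\{x: g(x)<x\}$ are open in $S$. By \eqref{eq:N}, every point of $U$ is smaller than every point of $U'$. If $U$ is empty, take $c=-\infty$. Otherwise, if $U'$ is empty, take $c=\infty$. If both are nonempty, then $c=\sup U$ is an interior point of $S$ with $c\le\inf U'$. By openness, $c$ lies in neither set.
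\end{proof}

We fix such a $c$ from now on.

\begin{lemma}\label{lem:hull}
Let $J\subseteq S$ be an invariant interval containing $c$. Every compact subset of $J$ lies in a compact invariant subinterval of $J$.
\end{lemma}

\begin{proof}
Enclose the subset and $c$ in an interval $[k,l]\subseteq J$. By \eqref{eq:N}, either $g\ge k$ on $[k,l]$ or $G\le l$ on $[k,l]$. By symmetry, assume the former. Let $u$ maximize $G$ on $[k,l]$, and put $l'=G(u)$. Then $l'\in J$ and $l'\ge l$. Since $G(x)=x$ for $x\ge l$, we have $G\le l'$ on $[k,l']$. If $l'>l$, then \eqref{eq:N} gives $g(y)\ge u\ge k$ for $y\in[l,l')$, and by continuity also for $y=l'$. Hence $[k,l']$ is invariant.
\end{proof}

\subsection{Layered systems}

To treat time-varying and periodic networks together, we let the set of agents vary as well. A \emph{layered system} consists of nonempty sets $V(t)\subseteq[n]$ and, for $i\in V(t+1)$ and $j\in V(t)$, weights $W_{ij}(t)\in\{0\}\cup[\delta,1]$ and functions $F_{ij}(t)\in\cD\cup\{\id\}$. Here $0<\delta\le1$ and $\sum_jW_{ij}(t)=1$. The opinions $b_i(t)$, $i\in V(t)$, evolve as in \eqref{eq:update}, and settling is defined as before.

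Given $t$ and $j\in V(t)$, put $A_t=\{j\}$. Let $A_{s+1}$ be the set of agents in $V(s+1)$ who listen to some member of $A_s$ in period $s$. Call period $s$ \emph{mixed} if some member of $A_{s+1}$ also listens to an agent outside $A_s$. The system is \emph{$m$-spreading} if, for all $t$ and $j$, there is a $t'\ge t$ with $A_{t'}=V(t')$ such that at most $m$ periods in $[t,t')$ are mixed.

\begin{lemma}\label{lem:spreading}
Every admissible sequence, with $V(t)=[n]$, is $m$-spreading for some $m$. So is every fixed strongly connected network, with $V(t)=V_{r+t}$ for any fixed $r$.
\end{lemma}

\begin{proof}
Under (P), and for a fixed network, take $t'=t+m$ with the $m$ from (P) or from Section \ref{app:graphs}.

Under (R), the sets $A_s$ increase. Suppose they first take the value $A\ne[n]$ at time $t_0$. Let $t_2\ge t_0$ be the first period in which an outsider listens to $A$; it exists by strong connectivity. Then $A_s=A$ for $t_0\le s\le t_2$, and $A_{t_2+1}$ is larger. A period $s\in[t_0,t_2)$ is mixed only if $A$ listens to an outsider in it. By (R), this happens at most $M-1$ times in $[t_0,t_2-L-1]$. So at most $M+L$ periods in $[t_0,t_2]$ are mixed, and $m=(n-1)(M+L)$ will do.
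\end{proof}

\begin{lemma}\label{lem:trap}
Consider a trajectory of an $m$-spreading system, and intervals $K_0\subseteq\dots\subseteq K_m$. Suppose that the following hold for all $t\ge T$ and $i\in V(t+1)$.
\begin{itemize}
\item[(T1)] If $r\le m$ and all opinions that $i$ listens to at time $t$ lie in $K_r$, then $b_i(t+1)\in K_r$.
\item[(T2)] If $r<m$ and some opinion that $i$ listens to at time $t$ lies in $K_r$, then $b_i(t+1)\in K_{r+1}$.
\end{itemize}
If $b_j(t)\in K_0$ for some $t\ge T$ and some $j$, then all opinions lie in $K_m$ from some time on.
\end{lemma}

\begin{proof}
By induction on $s\le t'$, the opinions of $A_s$ at time $s$ lie in $K_r$, where $r$ is the number of mixed periods in $[t,s)$. At time $t'$ all opinions therefore lie in $K_m$, and (T1) keeps them there.
\end{proof}

\begin{proposition}\label{prop:core}
Every bounded trajectory of an $m$-spreading system settles on
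\[
\alpha=\liminf_{t\to\infty}\min_i b_i(t)\qquad\text{and}\qquad\beta=\limsup_{t\to\infty}\max_i b_i(t).
\]
If $\alpha<\beta$, then $G(\alpha)=\beta$ and $g(\beta)=\alpha$. In particular, if $\alpha<\beta$ and $\cD=\{\D\}$, then $\alpha,\beta$ are opposing viewpoints.
\end{proposition}

\begin{proof}
By boundedness, $\alpha,\beta\in S$. All opinions eventually lie in any given neighborhood of $[\alpha,\beta]$. In Steps 1--3 we assume $\alpha<\beta$.

\medskip\noindent
\emph{Step 1: if $c<\beta$, then $G(u)\ge\beta$ for some $u\in[\alpha,\beta)$.}
Suppose instead that $G<\beta$ on $[\alpha,\beta)$. Then $G\le\beta$ on $[\alpha,\beta]$ by continuity. Put $c'=\max\{\alpha,c\}<\beta$, and choose $s_0$ with
\[
\max_{[\alpha,c']}G<s_0<\beta .
\]
Note that $s_0>c'\ge\alpha$. For some $\varepsilon>0$, we have $G<s_0$ on $S\cap[\alpha-\varepsilon,c']$. Since $G(x)=x$ for $x\ge c'$, it follows that
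\begin{equation}\label{eq:barrier}
G\le s\ \text{ on }\ S\cap[\alpha-\varepsilon,s],\qquad\text{for every }s\in[s_0,\beta).
\end{equation}
Define
\[
s_{r+1}=\beta-\tfrac{\delta}{2}(\beta-s_r),\qquad K_r=(-\infty,s_r],\qquad \gamma=\tfrac{\delta}{2}(\beta-s_m).
\]
From some time $T$ on, all opinions are at least $\alpha-\varepsilon$ and, by continuity of $G$, all signals are at most $\beta+\gamma$. Then \eqref{eq:barrier} gives (T1). If $i$ listens to an agent $j$ with $b_j(t)\le s_r$, then
\begin{equation}\label{eq:drop}
b_i(t+1)\le W_{ij}(t)s_r+(1-W_{ij}(t))(\beta+\gamma)\le\beta+\gamma-\delta(\beta-s_r)\le s_{r+1},
\end{equation}
which is (T2). As $s_0>\alpha$, some opinion lies in $K_0$ at some time after $T$. Lemma \ref{lem:trap} yields $\beta\le s_m$, a contradiction.

\medskip\noindent
\emph{Step 2: $\alpha<c<\beta$, both $[\alpha,\beta]$ and $(\alpha,\beta)$ are invariant, $G(\alpha)=\beta$, and $g(\beta)=\alpha$.}
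A point $u$ as in Step 1 has $G(u)>u$, so $\alpha\le u<c$. Thus $c<\beta$ implies $c>\alpha$. By symmetry, $c>\alpha$ implies that $g(v)\le\alpha$ for some $v\in(\alpha,\beta]$, and then $c<v\le\beta$. At least one of $c<\beta$ and $c>\alpha$ is true, so both are.

Now take \emph{any} $u\in[\alpha,\beta)$ with $G(u)\ge\beta$ and \emph{any} $v\in(\alpha,\beta]$ with $g(v)\le\alpha$. We have $u<c<v$. For $y\in[u,\beta)$, condition \eqref{eq:N} gives $g(y)\ge u$. By continuity, $g\ge u$ on $[u,\beta]$. In particular,
\[
\alpha\ge g(v)\ge u\ge\alpha .
\]
Hence $u=\alpha$, $g(v)=\alpha$, and $g\ge\alpha$ on $[\alpha,\beta]$. By symmetry, $v=\beta$, $G(u)=\beta$, and $G\le\beta$ on $[\alpha,\beta]$. Since $u$ and $v$ were arbitrary, $\alpha<g\le G<\beta$ on $(\alpha,\beta)$.

\medskip\noindent
\emph{Step 3: the largest distance of an opinion from $\{\alpha,\beta\}$ tends to zero.}
Otherwise, some compact subinterval of $(\alpha,\beta)$ contains an opinion at arbitrarily late times. By Step 2, Lemma \ref{lem:hull} applies to $J=(\alpha,\beta)$. So this subinterval lies in a compact invariant interval $K_0\subset J$. Given $K_r=[k_r,l_r]$, use the lemma again to choose a compact invariant interval $K_{r+1}\subset J$ containing
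\[
\bigl[\alpha+\tfrac\delta2(k_r-\alpha),\ \beta-\tfrac\delta2(\beta-l_r)\bigr]\supseteq K_r .
\]
Property (T1) holds by invariance. Let $\gamma=\frac\delta2\min\{k_m-\alpha,\beta-l_m\}$. Since $[\alpha,\beta]$ is invariant, all signals eventually lie in $[\alpha-\gamma,\beta+\gamma]$. The estimate \eqref{eq:drop}, with $l_r$ in place of $s_r$, and its mirror image then give (T2). Lemma \ref{lem:trap} yields $\beta\le l_m$, a contradiction.

\medskip\noindent
\emph{Step 4: the trajectory settles.}
We now allow $\alpha=\beta$. Let $p_i(t)$ be a point of $\{\alpha,\beta\}$ nearest to $b_i(t)$. Then $\bb(t)-\mathbf p(t)\to\mathbf 0$, by Step 3 if $\alpha<\beta$ and by definition otherwise. As the finitely many functions in $\cD$ are continuous,
\[
\max_i\Bigl|\sum_jW_{ij}(t)\bigl[F_{ij}(t)(p_j(t))-p_i(t+1)\bigr]\Bigr|\longrightarrow0 .
\]
For fixed $i$ and $t$, the brackets are all nonnegative or all nonpositive. If $\alpha<\beta$, this is because $[\alpha,\beta]$ is invariant and $p_i(t+1)$ is one of its endpoints. If $\alpha=\beta$, it is because $G(\alpha)=\alpha$ or $g(\alpha)=\alpha$, by Lemma \ref{lem:pivot}. The brackets take only finitely many values, and nonzero weights are at least $\delta$. So for large $t$ every bracket with nonzero weight vanishes, which is \eqref{eq:settle}.
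\end{proof}

\subsection{Proofs of main results}

\begin{proof}[Proof of Theorem \ref{th:limits}]
The trajectory is bounded. This is clear if $S$ is compact, and it follows from Lemmas \ref{lem:pivot} and \ref{lem:hull} with $J=S$ if $\D$ is two-sided. By Lemma \ref{lem:spreading} and Proposition \ref{prop:core}, it settles on some $\alpha\le\beta$. If $\alpha=\beta$, then \eqref{eq:settle} on a negative link shows that $\alpha$ is neutral, and we have (1).

Otherwise $\alpha,\beta$ are opposing viewpoints. Put $\sigma_i(t)=1$ if $p_i(t)=\beta$, and $\sigma_i(t)=-1$ if $p_i(t)=\alpha$. Then \eqref{eq:settle} reads $\sigma_i(t+1)=\epsilon_{ij}\sigma_j(t)$. Lemma \ref{lem:signs} with $d=1$ gives (2) if $\eta=1$ and (3) if $\eta=-1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:escalation}]
\emph{Base graphs.} We start from one of three signed complete graphs $H$.
\begin{itemize}
\item $H_1$ has four vertices. The edges $\{1,2\}$ and $\{3,4\}$ are positive and the others negative. It is opposition bipartite.
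\item $H_2$ is $H_1$ with all signs reversed. It is reverse opposition bipartite.
\item $H_3$ has vertex set $\mathbb Z_5$. The edges $\{h,h+1\}$ are positive and the edges $\{h,h+2\}$ negative. The triangles $0,1,2$ and $0,2,4$ have opposite signs, so it is strictly unbalanced.
\end{itemize}
Let $\mathbf H^+$ and $\mathbf H^-$ give equal weights to the positive and to the negative neighbors of each vertex, respectively. These matrices are symmetric and stochastic, with zero diagonals and disjoint supports.

\medskip\noindent
\emph{Weights.} Let $u,v$ satisfy \eqref{eq:esc} with $\D'=\D$. Then $u\ne v$. Put $z_0=u$, $z_1=v$, $y_0=\D(u)$, and $y_1=\D(v)$. Both $z_k$ lie strictly between $y_1$ and $y_0$. So there is a stochastic $2\times2$ matrix $\mathbf Q$ with positive entries such that
\begin{equation}\label{eq:Q}
Q_{k0}\,y_0+Q_{k1}\,y_1=z_k\qquad(k=0,1).
\end{equation}
Put $\pi_0=Q_{10}$ and $\pi_1=Q_{01}$. Then the matrix with entries $C_{kl}=\pi_kQ_{kl}$ is symmetric.

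The agents are the pairs $(\omega,h)$, where $\omega\in\{0,1\}^{\mathbb Z_p}$ and $h$ is a vertex of $H$. Write $(\theta\omega)_t=\omega_{t+1}$ and $\pi(\omega)=\prod_{t\in\mathbb Z_p}\pi_{\omega_t}\in(0,1)$. Agent $(\omega,h)$ has
\begin{align*}
&\text{positive links to }(\theta\omega,h')\text{ of weight }\ (1-\pi(\omega))\,H^+_{hh'},\\
&\text{negative links to }(\omega',h')\text{ of weight }\ \pi(\omega)\prod_{t\in\mathbb Z_p}Q_{\omega_{t+1}\omega'_t}\,H^-_{hh'},
\end{align*}
for all $h'$ and $\omega'$ for which these weights are nonzero. The two kinds of weights sum to $1-\pi(\omega)$ and to $\pi(\omega)$. There are no self-loops, and no link receives both signs.

\medskip\noindent
\emph{The orbit.} Let agent $(\omega,h)$ hold the opinion $z_{\omega_t}$ at time $t$. Each of its positive links delivers the signal $z_{\omega_{t+1}}$. Its negative links deliver the signals $y_{\omega'_t}$. Summing out the other coordinates of $\omega'$, their weighted mean is $\sum_lQ_{\omega_{t+1}l}\,y_l$, which equals $z_{\omega_{t+1}}$ by \eqref{eq:Q}. So this is a trajectory. Its least period is $p$, as one sees from $\omega=(1,0,\dots,0)$, and both $u$ and $v$ are held at all times.

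\medskip\noindent
\emph{The graph.} The agents $(\mathbf 0,h)$ form a copy of $H$. Every agent is joined to this copy by negative links in both directions. Since $H$ is complete with at least three vertices, the network is primitive. The projection $(\omega,h)\mapsto h$ maps links to edges of the same sign. A split into camps therefore lifts from $H$ to the network, and restricts from the network to the copy of $H$. So the network has the same type as $H$.

Finally, let $p\le2$. Then $\theta$ is an involution and $\pi(\theta\omega)=\pi(\omega)$, so the positive weights are symmetric. The negative weights equal $H^-_{hh'}\prod_tC_{\omega_{t+1}\omega'_t}$. They are symmetric because $\mathbf C$ is symmetric and $t+1=t-1$ in $\mathbb Z_p$. Hence the network is simple.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:main}]
(a)$\Rightarrow$(b). Let $\alpha,\beta$ be opposing viewpoints. Then $\D$ is two-sided. Consider a primitive $\D$-network.

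If it is strictly unbalanced, it has a negative link, and it induces a neutral consensus by Theorem \ref{th:limits}. If it is opposition bipartite, it induces a polarization. This follows from Theorem \ref{th:limits} or, when all links are positive, from DeGroot's theorem that a primitive network induces a consensus. Giving $\alpha$ to one camp and $\beta$ to the other yields an equilibrium that is not a neutral consensus. If the network is reverse opposition bipartite, the same assignment has period $2$, so the network is divergent.

The three types are exhaustive and the three behaviors are mutually exclusive. This proves (i)--(iii).

\medskip\noindent
(b)$\Rightarrow$(c) is trivial.

\medskip\noindent
(c)$\Rightarrow$(a), and the final assertion. Suppose first that $\D$ escalates. Theorem \ref{th:escalation} with $p=2$ gives divergent simple primitive networks of each type, with at most $20$ agents. The opposition bipartite one violates (i) and (ii). The strictly unbalanced one violates (iii).

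Now suppose that $\D$ is non-escalating and has no opposing viewpoints. Regard $H_1$ and $H_2$ as simple primitive networks with all weights $\frac13$. By Proposition \ref{prop:core}, each of their bounded trajectories settles on a single opinion, which is neutral by \eqref{eq:settle}. Trajectories that converge in $S^n$ are bounded, so $H_1$ violates (i). If $S$ is compact or $\D$ is two-sided, all trajectories are bounded. Then both networks induce a neutral consensus, so $H_2$ violates (ii) and $H_1$ violates (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:varying}]
If $\cD$ is non-escalating, bounded trajectories settle by Lemma \ref{lem:spreading} and Proposition \ref{prop:core}. The claim on boundedness follows from Lemmas \ref{lem:pivot} and \ref{lem:hull}.

Conversely, let $\D,\D',u,v$ satisfy \eqref{eq:esc}; here $u=v$ is allowed. Use the construction of Theorem \ref{th:escalation} with $p=1$, $y_0=\D(u)$, and $y_1=\D'(v)$. Let negative links to agents with $\omega'=0$ carry $\D$, and let the other negative links carry $\D'$. We obtain a primitive network with an equilibrium $\bb$ whose entries lie in $\{u,v\}$. If this constant trajectory settled, then $\mathbf p(t)=\bb$ for large $t$. But the signals on negative links lie outside $\{u,v\}$, contrary to \eqref{eq:settle}.
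\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:varying}]
Apply Lemma \ref{lem:spreading} and Proposition \ref{prop:core}. On the self-loops, \eqref{eq:settle} shows that $\mathbf p(t)$ is eventually a constant $\mathbf p$. If $\alpha=\beta$, any sufficiently late negative link shows that $\alpha$ is neutral. If $\alpha<\beta$, these are opposing viewpoints, and both occur in $\mathbf p$. By \eqref{eq:settle}, a sufficiently late link $(i,j)$ is then positive if and only if $p_i=p_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:periodic}]
Trajectories are bounded as before, and $\D$ has a neutral opinion by the intermediate value theorem. A trajectory splits into $d$ independent \emph{threads} $(b_i(t))_{i\in V_{r+t}}$, for $r=0,\dots,d-1$. Each thread uses every link once in every $d$ periods. By Lemma \ref{lem:spreading} and Proposition \ref{prop:core}, each thread either converges to a single opinion, which is neutral by \eqref{eq:settle}, or settles on opposing viewpoints. In the second case, Lemma \ref{lem:signs} shows that the network is $\eta$-balanced for some $\eta$, and that the thread's $\mathbf p(t)$ eventually repeats after $2d$ periods.

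By \eqref{eq:settle}, the vectors $\mathbf p(t)$ of all threads together eventually form a trajectory. This is the required periodic orbit. If neither of the two conditions for divergence holds, all threads converge to the unique neutral opinion.

If there are two neutral opinions, give one to $V_0$ and the other to all remaining agents. This pattern rotates through the classes forever, so the network is divergent.

Finally, let $\alpha,\beta$ be opposing viewpoints, and let the network be $\eta$-balanced. Fix $o\in V_0$. For $i\in V_t$, choose a walk along which signals pass from $o$ to $i$. Let it have length $\ell$ and sign $\epsilon$, and put $\sigma_i(t)=\epsilon\,\eta^{(t-\ell)/d}$. Closing any two such walks with the same return walk shows that this value does not depend on the choice. Hence $\sigma_i(t+1)=\epsilon_{ij}\sigma_j(t)$ on links with $j\in V_t$. At time $t$, give each $i\in V_t$ the opinion $\beta$ or $\alpha$ according as $\sigma_i(t)$ is $1$ or $-1$, and give all other agents a fixed neutral opinion. This is a trajectory. It has no limit, because $d\ge2$ and $\alpha,\beta$ are not neutral.
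\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:disconnected}]
Let $\D$ be nonexpansive, and consider a trajectory that converges on the closed components. Let $R$ be the set of remaining agents, which we may assume nonempty. The submatrix $\W_{RR}$ has spectral radius less than $1$. Let $\Phi$ be the update of $R$ when all other opinions are frozen at their limits. Entrywise, $|\Phi(\mathbf x)-\Phi(\mathbf y)|\le\W_{RR}|\mathbf x-\mathbf y|$. So some iterate of $\Phi$ is a contraction, and $\Phi$ has a fixed point $\mathbf x^*$. The vector $\mathbf e(t)=|\bb_R(t)-\mathbf x^*|$ satisfies $\mathbf e(t+1)\le\W_{RR}\,\mathbf e(t)+o(1)$, and therefore tends to zero.

Conversely, suppose that $|\D(u)-\D(v)|>|u-v|$, and put $w=|u-v|/|\D(u)-\D(v)|\in(0,1)$. Choose $s\in\real$ so that $f(x)=w\D(x)+(1-w)s$ satisfies $f(u)+f(v)=u+v$. Then $f$ permutes $\{u,v\}$. Let agent $3$ hold the opinion $s$ and follow only itself. Let agents $1$ and $2$ oppose each other with weight $w$ and follow agent $3$ with weight $1-w$. Their update is $(b_1,b_2)\mapsto(f(b_2),f(b_1))$. If $f$ fixes $u$ and $v$, then $(u,v)$ has period $2$. Otherwise $(u,u)$ has period $2$.
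\end{proof}

\begin{proof}[Proof of Theorem \ref{th:nonexp}]
The update map $\Phi$ satisfies $|\Phi\mathbf x-\Phi\mathbf y|\le\W|\mathbf x-\mathbf y|$ entrywise, so it is nonexpansive in the maximum norm. As is usual for such maps (Lemmens and Nussbaum, 2012), we pass to a set on which $\Phi$ is an isometry. The set $\Omega=\bigcap_t\Phi^t(S^n)$ is nonempty, compact, and connected, and $\Phi(\Omega)=\Omega$. It contains all limit points of trajectories. A nonexpansive surjection of a compact metric space onto itself is an isometry (Burago, Burago, and Ivanov, 2001, Section 1.6), so $\Phi$ is an isometry of $\Omega$.

Choose $m$ such that all entries of $\W^m$ are positive. For $\mathbf x,\mathbf y\in\Omega$,
\[
\|\mathbf x-\mathbf y\|=\|\Phi^m\mathbf x-\Phi^m\mathbf y\|\le\max_i\sum_j(\W^m)_{ij}|x_j-y_j| .
\]
This forces $|x_j-y_j|=\|\mathbf x-\mathbf y\|$ for every $j$. Suppose that $\mathbf y-\mathbf x=r\sigma$ and $\mathbf z-\mathbf x=r'\tau$ for points of $\Omega$, with $r,r'>0$ and $\sigma,\tau\in\{\pm1\}^n$. Then $|y_j-z_j|$ equals $|r-r'|$ where $\sigma_j=\tau_j$, and $r+r'$ elsewhere. Since it does not depend on $j$, we get $\tau=\pm\sigma$. Thus $\Omega$ is a point or a segment parallel to $\sigma$.

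An isometry of a segment is the identity or the reflection about its midpoint, so $\Phi^2$ is the identity on $\Omega$. The sequence $\bb(2t)$ has a limit point $\mathbf z\in\Omega$, and $\|\bb(2t)-\mathbf z\|$ is non-increasing. Hence $\bb(t)-\Phi^t\mathbf z\to\mathbf 0$. This gives the three cases.

In cases (2) and (3), take $\mathbf x,\mathbf y\in\Omega$ with $\mathbf y-\mathbf x=r\sigma$ and $r>0$. Then
\[
\sum_jW_{ij}\bigl[F_{ij}(y_j)-F_{ij}(x_j)\bigr]=\eta r\sigma_i ,
\]
where $\eta=1$ in case (2) and $\eta=-1$ in case (3). Each bracket lies in $[-r,r]$, so each bracket with positive weight equals $\eta r\sigma_i$. On a positive link this gives $\sigma_j=\eta\sigma_i$. On a link with a non-increasing function it gives $\sigma_j=-\eta\sigma_i$. Thus $\epsilon_{ij}=\eta\sigma_i\sigma_j$ on all links, which proves the last claim.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
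\item Altafini, C. (2013). Consensus problems on networks with antagonistic interactions. \emph{IEEE Transactions on Automatic Control} 58.
\item Bizyaeva, A., Franci, A., and Leonard, N.\,E. (2023). Nonlinear opinion dynamics with tunable sensitivity. \emph{IEEE Transactions on Automatic Control} 68.
\item Burago, D., Burago, Y., and Ivanov, S. (2001). \emph{A Course in Metric Geometry}. American Mathematical Society.
\item Couthures, A., Varma, V.\,S., Lasaulce, S., and Mor\u{a}rescu, I.-C. (2025). Global synchronization of multi-agent systems with nonlinear interactions. arXiv:2503.10205.
\item DeGroot, M.\,H. (1974). Reaching a consensus. \emph{Journal of the American Statistical Association} 69.
\item Eger, S. (2016). Opinion dynamics and wisdom under out-group discrimination. \emph{Mathematical Social Sciences} 80. arXiv:1306.3134.
\item Fontan, A., and Altafini, C. (2022). The role of frustration in collective decision-making dynamical processes on multiagent signed networks. \emph{IEEE Transactions on Automatic Control} 67.
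\item Fontan, A., Shi, G., Hu, X., and Altafini, C. (2020). Interval consensus for multiagent networks. \emph{IEEE Transactions on Automatic Control} 65. arXiv:1802.01054.
\item Hendrickx, J.\,M. (2014). A lifting approach to models of opinion dynamics with antagonisms. \emph{IEEE Conference on Decision and Control}.
\item Ivanov, A.\,F., and Sharkovsky, A.\,N. (1992). Oscillations in singularly perturbed delay equations. \emph{Dynamics Reported} (New Series) 1.
\item Lemmens, B., and Nussbaum, R. (2012). \emph{Nonlinear Perron--Frobenius Theory}. Cambridge University Press.
\item Li, Y., Chen, W., Wang, Y., and Zhang, Z.-L. (2013). Influence diffusion dynamics and influence maximization in social networks with friend and foe relationships. \emph{ACM International Conference on Web Search and Data Mining}.
\item Liu, J., Chen, X., Ba\c{s}ar, T., and Belabbas, M.\,A. (2017). Exponential convergence of the discrete- and continuous-time Altafini models. \emph{IEEE Transactions on Automatic Control} 62. See also arXiv:1512.07150.
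\item Meng, Z., Shi, G., Johansson, K.\,H., Cao, M., and Hong, Y. (2016). Behaviors of networks with antagonistic interactions and switching topologies. \emph{Automatica} 73. arXiv:1402.2766.
\item Moreau, L. (2005). Stability of multiagent systems with time-dependent communication links. \emph{IEEE Transactions on Automatic Control} 50.
\item Proskurnikov, A.\,V., Calafiore, G.\,C., and Cao, M. (2020). Recurrent averaging inequalities in multi-agent control and social dynamics modeling. \emph{Annual Reviews in Control} 49. arXiv:1910.14465.
\item Seneta, E. (1981). \emph{Non-negative Matrices and Markov Chains}. Springer.
\item Tian, Y., and Lambiotte, R. (2024). Spreading and structural balance on signed networks. \emph{SIAM Journal on Applied Dynamical Systems} 23. arXiv:2212.10158.
\item Wang, X., and Su, H. (2023). Transmission-constrained consensus of multiagent networks. \emph{IEEE Transactions on Control of Network Systems}.
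\item Xia, W., Cao, M., and Johansson, K.\,H. (2016). Structural balance and opinion separation in trust--mistrust social networks. \emph{IEEE Transactions on Control of Network Systems} 3.
\end{list}

\end{document}
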